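# Finitely Many Angles Remove the Singularities of Direct Shooting for Bracket-Generating Systems and Their Dynamic Extensions

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **The convergence theory of the direct shooting method assumes that the constraint Jacobian keeps full rank and that the multipliers stay bounded. For nonholonomic systems the rank assumption can fail already at the zero guess. We show that both assumptions become theorems when the control basis is supplemented by a terminal maneuver depending on finitely many angles. The result covers bracket-generating kinematics with arbitrary drift and their dynamic extensions, including nonholonomic mechanical systems actuated in every admissible direction. The horizon and the endpoints are fixed, the control is unconstrained, the cost is coercive and of a specified polynomial growth, and bounded cost must confine the state. For a small maneuver and a fine basis, the usual parameter evolution equation exists globally from every guess below any prescribed cost. Its limit points satisfy the Karush–Kuhn–Tucker (KKT) conditions, with bounds independent of the number of basis functions. Under refinement, the controls, states and costates converge along subsequences to a normal extremal ending near the target. A two-stage procedure with a vanishing maneuver yields a possibly abnormal extremal ending exactly at the target.**

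## I. INTRODUCTION

The direct shooting method solves an Optimal Control Problem (OCP) by expanding the control in a basis, integrating the dynamics, and solving the resulting Nonlinear Programming (NLP) problem [2], [3]. A direct method is called complete when it recovers the costates together with the states and controls. Zhang and Huang [1] attach a costate to the shooting solution and solve the NLP by an evolution equation in a virtual time. They obtain convergence from arbitrary initial parameters, provided that the constraint Jacobian has full rank and the multipliers are bounded throughout the computation. Their costate estimate presumes that the controls converge.

These hypotheses concern the unknown course of the computation. The rank drops at every singular control, and the zero control of a nonholonomic vehicle at rest is singular. Choosing a generic target does not always avoid such controls, since there is a bracket-generating system in which every point is reached by one [4]. The evolution may also escape to infinity.

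The same obstacles arise in the continuation method for motion planning. Sussmann [5] and Chitour [6] proved its global solvability under the strong bracket generating condition, which is more restrictive than step two; see [7] for recent criteria. Gassiat and Suciu [8] proved almost sure convergence of a gradient flow from a Brownian guess for step-two nilpotent systems. Scagliotti [9] proved convergence to a critical point of an analytic penalized cost, but that point need not meet the target. The steering methods of [10], [11] treat general controllable driftless systems without optimizing a cost.

In this paper we keep the evolution equation of [1] and change the parameterization. We append a maneuver whose parameters range over a torus and whose shape depends only on the number of inputs and the bracket length. Under Assumptions 1–3 below, which involve only the problem data, the following is proved.

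1. For every bound on the cost of the guess, a small maneuver and a fine basis make the evolution globally solvable from every such guess. The rank is full, the multipliers are bounded, and all limit points are KKT points (Theorem 2).
2. As the basis is refined, the computed controls, states and costates converge along subsequences to normal extremals ending near the target. No second-order condition is needed (Theorem 3).
3. One run gives an exactly feasible control. Restarting from it with vanishing maneuvers gives an extremal of the original problem (Theorem 4).

The bracket length is arbitrary. The systems may also be driven by forces, in which case the control vector fields commute and are far from bracket generating.

The torus is a transverse function in the sense of Morin and Samson [12], [13], who introduced these functions for practical stabilization. Excluding escape by a right inverse of linear growth is Hadamard's criterion, as used in [5], [6], [8]. Our main point is that a transverse torus at the terminal time supplies such a right inverse, and that this inverse also controls the growth of the cost. We make no claim about the continuation equation without the extra angles.

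We first recall the tools and construct the parameterization. We then study the evolution equation and the costates, and finish with two examples.

## II. PRELIMINARIES

### A. The free nilpotent group

Fix $m,s\ge1$. Let $\mathfrak g$ be the free nilpotent Lie algebra of step $s$ with generators $X_1,\dots,X_m$. As a vector space, it consists of the Lie polynomials of degree at most $s$. Put $\nu=\dim\mathfrak g$ and $r=\nu-m$. Let $\mathbb G$ be the associated simply connected group, regarded as a matrix group. The following fact is the standard step in the proof of the Chow–Rashevskii theorem.

**Lemma 1** [14, Ch. 3]: *There are indices $i_1,\dots,i_\nu$ and $c^*\in\mathbb R^\nu$ such that*
$$\Pi(c)=\exp(c_1X_{i_1})\cdots\exp(c_\nu X_{i_\nu})$$
*is an analytic local diffeomorphism at $c^*$.*

### B. Transverse functions

**Lemma 2** (Morin and Samson [12], [13]): *For every neighborhood of the identity in $\mathbb G$, there is an analytic map $h$ from the torus $\mathbb T^r$ into it such that*
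$$X_1,\dots,X_m,\qquad \Omega_j(\theta)=\frac{\partial h}{\partial\theta_j}h^{-1}\quad(j=1,\dots,r)\tag{1}$$
*form a basis of $\mathfrak g$ for every $\theta$.*

*Proof.* We include the short argument. Choose a basis $Y_1,\dots,Y_\nu$ that starts with the generators and in which every later element is a bracket of two earlier ones. We descend from $j=\nu$ and $h_\nu=1$.

Suppose that $h_j$ depends on $\nu-j$ angles, and that its derivatives $(\partial h_j)h_j^{-1}$ together with $Y_1,\dots,Y_j$ form a basis everywhere. If $j>m$, write $Y_j=[Y_a,Y_b]$ with $a,b<j$. For a new angle $\theta$, put
$$Z=Y_a\cos\theta+Y_b\sin\theta,\qquad h_{j-1}=\exp(\eta Z)h_j .$$
The old derivatives change by $O(\eta)$. Since $[Z,Z']=Y_j$, the new derivative is
$$\eta Z'+\tfrac12\eta^2Y_j+O(\eta^3).$$
Modulo $Y_1,\dots,Y_{j-1}$, this is a nonzero multiple of $Y_j+O(\eta)$. By compactness of the torus, $h_{j-1}$ has the required property for small $\eta$. Choose every $\eta$ small enough and take $h=h_m$. ■

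### C. The gradient inequality

**Lemma 3** (Łojasiewicz [15], with a finite covering): *Let a real analytic function $\Lambda$ equal $c$ on a compact set. Then there are $C>0$ and $\mu\in(0,1/2]$ such that $|\Lambda-c|^{1-\mu}\le C|\nabla\Lambda|$ near that set.*

## III. PARAMETERIZATION WITH A TERMINAL MANEUVER

### A. OCP definition

Let $\mathcal O\subset\mathbb R^d$ be open and connected, and let $k\ge0$. The state is
$$x=(q,v_1,\dots,v_k)\in\mathcal X=\mathcal O\times\mathbb R^{km}\subset\mathbb R^n,\qquad n=d+km.$$

**Problem 1**: Given $T>0$ and $x_0,y\in\mathcal X$, minimize
$$J(u)=\int_0^TL(x,u)\,dt$$
over $u\in L^2(0,T;\mathbb R^m)$, subject to $x(0)=x_0$, $x(T)=y$ and
$$\dot q=f_0(q)+F(q)v_1,\qquad \dot v_j=v_{j+1}\quad(j<k),\qquad \dot v_k=a(x)+B(q)u .\tag{2}$$
For $k=0$, only the first equation is present, with $v_1=u$, and we set $B=I$. We abbreviate (2) as $\dot x=f(x,u)$.

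Give $v_j$ the weight $j$ and $u$ the weight $k+1$. A function has *degree at most $l$* if it is a polynomial in $(v,u)$ of weighted degree at most $l$, with coefficients smooth in $q$.

**Assumption 1**: The maps $f_0,F,B$ are smooth, $B$ is invertible, and $a$ has degree at most $k+1$. The columns $f_1,\dots,f_m$ of $F$ and their iterated brackets span $\mathbb R^d$ at every point of $\mathcal O$.

**Assumption 2**: The function $L$ has degree at most $2k+2$, and $L\ge\alpha|u|^2$ for some $\alpha>0$.

**Assumption 3**: For each $b$, the trajectories from $x_0$ on intervals $[0,T']$, $T'\le T$, with cost at most $b$ stay in one compact subset of $\mathcal X$.

For $k=1$, the term $a$ may be quadratic in the velocities. Thus (2) contains the reduced equations of nonholonomic mechanical systems actuated in every admissible direction [16]. If $F$ is analytic and $f_0=0$, the bracket condition is necessary for feasibility with all boundary data, by Nagano's orbit theorem.

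**Remark 1**: Assumption 3 holds if $\mathcal O=\mathbb R^d$ and $|f|\le C(1+|x|)(1+|u|)$. It is retained on a smaller domain $\mathcal O$ if we add to $L$ a smooth barrier bounded below by $\operatorname{dist}(q,\partial\mathcal O)^{-2}$. Indeed, bounded cost then bounds $\dot q$ and the reciprocal distance in $L^2$, and hence bounds the variation of the logarithm of the distance. Obstacles treated by barriers are therefore included.

A control on $[0,T']$ is *admissible* if its trajectory exists in $\mathcal X$. We write $J_{T'}$ for its cost. Assumption 2 gives
$$L_u=R(q)u+l(x),\qquad R(q)\ge2\alpha I.\tag{3}$$
We use the following standard consequences of the Gronwall inequality and the Arzelà–Ascoli theorem.

- The admissible controls form an open subset of $L^2$, on which the trajectory and the cost depend smoothly on the control.
- The first derivatives of these maps are bounded on each set $\{J_{T'}\le b\}$.
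- These sets are weakly compact. On them, weak convergence of controls implies uniform convergence of states.

A control is *regular* if the derivative of $u\mapsto x(T)$ is onto.

### B. The universal maneuver

**Theorem 1**: *For every $m$ and $s$ there is a family $w_\theta$, $\theta\in\mathbb T^r$, analytic in $\theta$ and contained in a finite-dimensional subspace of $C_c^\infty((0,1);\mathbb R^m)$, with the following property. Let $f_1,\dots,f_m$ be any smooth fields whose brackets of length at most $s$ span $\mathbb R^d$ on a compact set $Q$. Let $S_\varepsilon(q,\theta)$ be the time-one map of*
$$\frac{dq}{d\sigma}=\varepsilon F(q)w_\theta(\sigma).\tag{4}$$
*Then, for all sufficiently small $\varepsilon>0$,*
$$\operatorname{rank}\big[\,\partial_qS_\varepsilon\,F(q),\ \ \partial_\theta S_\varepsilon\,\big]=d\quad\text{on }Q\times\mathbb T^r.\tag{5}$$

*Proof.* By Lemmas 1 and 2, we can arrange that $h(\theta)=\Pi(c(\theta))\Pi(c^*)^{-1}$ with $c$ analytic. This is a product of $2\nu$ exponentials of multiples of generators. Realize each factor by a multiple of a fixed smooth bump in the corresponding input, on consecutive subintervals of $(0,1)$. This defines $w_\theta$. With $W=\sum_iw_{\theta,i}X_i$, the solution of $g'=gW$, $g(0)=1$, satisfies $g(1)=h(\theta)$.

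Variation of constants gives
$$\Omega_j=\int_0^1\sum_i\partial_{\theta_j}w_{\theta,i}\,\operatorname{Ad}_{g(\sigma)}X_i\,d\sigma,\qquad
\frac d{d\sigma}\operatorname{Ad}_gY=\operatorname{Ad}_g[W,Y].\tag{6}$$
Let $\Psi_\sigma$ be the flow of (4), and let $\Psi_\sigma^*$ denote pullback of vector fields. In the same way,
$$(\partial_qS_\varepsilon)^{-1}\partial_{\theta_j}S_\varepsilon
=\int_0^1\sum_i\partial_{\theta_j}w_{\theta,i}\,\Psi_\sigma^*(\varepsilon f_i)\,d\sigma,\qquad
\frac d{d\sigma}\Psi_\sigma^*Y=\Psi_\sigma^*[\varepsilon Fw_\theta,Y].\tag{7}$$

Let $e_{\varepsilon,q}:\mathfrak g\to\mathbb R^d$ substitute $\varepsilon f_i$ for $X_i$ in a Lie polynomial and evaluate it at $q$. Iterating the differential identities in (6) and (7) produces the same iterated integrals and brackets. The first expansion stops at bracket length $s$. The second, cut at that length, has remainder $O(\varepsilon^{s+1})$. Therefore, uniformly in $q$ and $\theta$,
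$$(\partial_qS_\varepsilon)^{-1}\partial_{\theta_j}S_\varepsilon=e_{\varepsilon,q}\Omega_j+O(\varepsilon^{s+1}).\tag{8}$$

By the spanning hypothesis and compactness, $e_{\varepsilon,q}$ has a right inverse of norm $O(\varepsilon^{-s})$. Since (1) is a continuous basis on a compact torus, the same is true of the matrix
$$[\,\varepsilon F(q),\ e_{\varepsilon,q}\Omega_1,\dots,e_{\varepsilon,q}\Omega_r\,].$$
For small $\varepsilon$, a perturbation of size $O(\varepsilon^{s+1})$ preserves its surjectivity. Now (8) gives (5). ■

### C. Two forms of parameterization

Fix a bound $b$ for the cost of the initial guesses. By Assumption 3, their terminal states lie in a compact set $K_b$. Since $\mathcal X$ is open and connected, we can choose a compact set $K_0$ and $\rho>0$ such that:

- every point within distance $\rho$ of $K_b$ is joined to $y$ by a smooth path in $K_0$, with a common bound on the lengths;
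- the closed $2\rho$-neighborhood $K$ of $K_0$ lies in $\mathcal X$.

If $\mathcal O$ is convex, we take $K_0$ convex and use straight paths. Put $A(x)=\operatorname{diag}(F(q),I_{km})$.

**Definition 1**: A *terminal pair* consists of smooth maps $\Phi(x,\theta)\in\mathbb R^n$ and $\varphi(x,\theta)\ge0$, defined near $K\times\mathbb T^r$, that satisfy
$$|\Phi(x,\theta)-x|\le\rho,\qquad \operatorname{rank}[\,\Phi_xA(x),\ \Phi_\theta\,]=n\quad\text{on }K\times\mathbb T^r.\tag{9}$$

By compactness, some finite bracket length $s$ suffices on the projection of $K$ to $\mathcal O$. Theorem 1 then gives two terminal pairs.

*Form 1: a virtual maneuver.* Take $T'=T$, $\varphi=0$ and
$$\Phi=\Phi_\varepsilon(x,\theta)=(S_\varepsilon(q,\theta),v_1,\dots,v_k).$$
Then $\Phi_\varepsilon=x+O(\varepsilon)$ in $C^1$, and (9) holds for small $\varepsilon$.

*Form 2: an executed maneuver.* Take $T'=T-\delta$. Starting from a state $x$ at time $T'$, prescribe
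$$v_1(t)=\bar v(t)+\frac\varepsilon\delta\,w_\theta\!\left(\frac{t-T'}\delta\right),\qquad
\bar v(t)=\sum_{j=1}^kv_j(T')\frac{(t-T')^{j-1}}{(j-1)!}$$
on $[T',T]$. The control on this interval is $u=v_1$ if $k=0$, and $u=B^{-1}(v_1^{(k)}-a)$ otherwise. Let $\Phi$ be the resulting state at time $T$, and let $\varphi$ be the cost on $[T',T]$.

In the time $\sigma=(t-T')/\delta$, the equation for $q$ is (4) with the additional term $\delta(f_0+F\bar v)$. The final values of $v_1,\dots,v_k$ are the derivatives of $\bar v$ at $T$ of orders $0,\dots,k-1$. Hence $\Phi\to\Phi_\varepsilon$ in $C^1$ as $\delta\to0$. Condition (9) holds if first $\varepsilon$ and then $\delta$ are chosen small.

**Remark 2**: If $k=0$ and $f_0=0$, the two maps $\Phi$ coincide for every $\delta$, and the choice $\delta=\varepsilon$ gives $\varphi=O(\varepsilon)$. In general the executed maneuver can be expensive, and Theorem 4 uses it only to obtain a feasible starting control.

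## IV. GLOBAL SOLUTION OF THE SHOOTING PROBLEM

### A. The NLP and its evolution equation

Let $U_N\subset L^2(0,T';\mathbb R^m)$ be finite-dimensional spaces whose orthogonal projectors $P_N$ converge strongly to the identity. Global polynomials, splines and step functions on refining meshes are examples.

**Problem 2**: For $z=(u,\theta)\in U_N\times\mathbb T^r$, minimize $\mathcal J(z)$ subject to $G(z)=y$, where
$$\mathcal J(z)=J_{T'}(u)+\varphi(x(T'),\theta),\qquad G(z)=\Phi(x(T'),\theta).$$

Gradients and adjoints refer to the $L^2$ product on $U_N$ and the Euclidean product on the angles. Let $\gamma:[0,\infty)\to K_0$ be a $C^1$ path with
$$\gamma(0)=G(z(0)),\qquad \lim_{\tau\to\infty}\gamma(\tau)=y,\qquad |\gamma'(\tau)|\le\beta e^{-\kappa\tau}.\tag{10}$$
By the choice of $K_0$, for every $\kappa>0$ one value of $\beta$ accommodates all guesses with $J_{T'}\le b$. The evolution equation is
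$$z'=-\nabla\mathcal J-DG^*\pi,\qquad \pi=-(DG\,DG^*)^{-1}(DG\,\nabla\mathcal J+\gamma').\tag{11}$$
Its solutions satisfy $G(z(\tau))=\gamma(\tau)$.

For the straight path $\gamma=y+e^{-\kappa\tau}(\gamma(0)-y)$, we have $\gamma'=-\kappa(G-y)$. Then (11) is exactly the gradient dynamic equation (97)–(98) of [1]. Its gain is the inverse Gram matrix on the basis coefficients and the identity on the angles.

### B. A right inverse with controlled cost

The next estimate is the central step. Its constant $C_0$ is independent of both the cost level and $N$.

**Lemma 4**: *Presume Assumptions 1–3 and fix a terminal pair. There is $C_0$ such that, for every $b'$, the following holds for all sufficiently large $N$. If $\mathcal J(z)\le b'$ and $x(T')\in K$, then for every $\zeta\in\mathbb R^n$ there is $\xi\in U_N\times\mathbb R^r$ with*
$$DG\,\xi=\zeta,\qquad |\xi|^2\le C_0(1+\mathcal J)|\zeta|^2,\qquad |D\mathcal J\,\xi|\le C_0(1+\mathcal J)|\zeta|.\tag{12}$$

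*Proof.* We vary the control on a terminal window so short that the rescaled trajectory is almost at rest.

*Step 1: rescaling.* For a small $\eta>0$, define $\ell$ by
$$\ell^{2k+1}=(1+\mathcal J)/\eta^2.\tag{13}$$
Below, $o(1)$ denotes a quantity tending to zero with $\eta$, uniformly over all admissible controls with $x(T')\in K$. In particular, $1/\ell=o(1)$. On $[T'-1/\ell,T']$, put
$$\sigma=1+\ell(t-T'),\qquad \tilde v_j=\ell^{-j}v_j,\qquad \tilde u=\ell^{-k-1}u,\qquad \tilde x=(q,\tilde v).$$
The dynamics on $0\le\sigma\le1$ become
$$\frac{dq}{d\sigma}=\ell^{-1}f_0+F\tilde v_1,\qquad
\frac{d\tilde v_j}{d\sigma}=\tilde v_{j+1},\qquad
\frac{d\tilde v_k}{d\sigma}=\tilde a+B\tilde u.\tag{14}$$
By the degree assumptions, $\tilde a=\ell^{-k-1}a$ and $\tilde L=\ell^{-2k-2}L$ are polynomials in the rescaled variables $\tilde v,\tilde u$ and in $1/\ell$. The cost on the window is $\ell^{2k+1}\int_0^1\tilde L\,d\sigma$.

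Write $q_*=q(T')$. Coercivity and $x(T')\in K$ give
$$\|\tilde u\|_{L^2}^2\le\eta^2/\alpha,\qquad \tilde x(1)=(q_*,0)+o(1).$$
At $1/\ell=0$, the polynomial $\tilde a$ is homogeneous of weight $k+1$. It has no constant or linear terms, because each $\tilde v_j$ has weight at most $k$. Thus $(q_*,0)$ is an equilibrium of (14) for $1/\ell=0$ and $\tilde u=0$. The Gronwall inequality, applied backward from $\sigma=1$, yields $\tilde x=(q_*,0)+o(1)$ uniformly on the window.

*Step 2: variations on the window.* By Step 1, the coefficients of the variational equation of (14) differ by $o(1)$ in $L^1$ from those of
$$\frac{d\Delta q}{d\sigma}=F(q_*)\Delta\tilde v_1,\qquad
\frac{d\Delta\tilde v_j}{d\sigma}=\Delta\tilde v_{j+1},\qquad
\frac{d\Delta\tilde v_k}{d\sigma}=B(q_*)\Delta\tilde u.\tag{15}$$
Given $c=(c_0,\dots,c_k)\in\mathbb R^{(k+1)m}$, let $\omega$ be the polynomial of degree at most $2k+1$ with
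$$\omega^{(j)}(0)=0,\qquad \omega^{(j)}(1)=c_j\qquad(0\le j\le k).$$
Take $\Delta\tilde u=B(q_*)^{-1}\omega^{(k+1)}$ on the window, and take zero variation before it. This input steers (15) from zero to $(F(q_*)c_0,c_1,\dots,c_k)$. For the actual variational equation it gives
$$\Delta\tilde x(1)=(F(q_*)c_0,c_1,\dots,c_k)+o(1)|c|,\qquad
\|\Delta\tilde x\|_\infty+\|\Delta\tilde u\|_\infty\le C|c|.$$

Now let $e=(e_0,\dots,e_k)$ be given. Set $c_0=e_0$, and choose $c_1,\dots,c_k$ so that $\Delta\tilde v_j(1)=\ell^{-j}e_j$ holds exactly for $1\le j\le k$. This linear system has matrix $I+o(1)$. Hence $c$ depends linearly on $e$, with $|c|\le C|e|$. In the original variables,
$$\Delta x(T')=A(x(T'))e+o(1)|e|,\tag{16}$$
$$\|\Delta u\|_{L^2}^2\le C\ell^{2k+1}|e|^2,\qquad |DJ_{T'}\Delta u|\le C\ell^{2k+1}|e|.\tag{17}$$
The last estimate uses that the first derivatives of $\tilde L$ are bounded by $C(1+|\tilde u|^2)$ on the window.

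*Step 3: use of the angles.* By (9), we can solve $\Phi_xAe+\Phi_\theta\Delta\theta=\zeta$ linearly in $\zeta$, with $|e|+|\Delta\theta|\le C|\zeta|$. Define $\mathcal R\zeta=(\Delta u,\Delta\theta)$. Equation (16) gives $DG\,\mathcal R=I+o(1)$.

Fix $\eta$ so that this error has norm at most $1/4$. By (13), (17) and the boundedness of $D\varphi$, the vector $\mathcal R\zeta$ satisfies the two inequalities in (12). The constant is independent of $b'$.

*Step 4: projection.* For $\mathcal J\le b'$ and $|\zeta|\le1$, the parameters $(\ell,q_*,c)$ lie in a compact set. The variations $\Delta u$ therefore lie in a compact subset of $L^2$, on which $P_N\to I$ uniformly. Also, $DG$ and $D\mathcal J$ are bounded at this cost level as operators on $L^2\times\mathbb R^r$.

Put $\mathcal R_N\zeta=(P_N\Delta u,\Delta\theta)$. For large $N$,
$$\|DG\,\mathcal R_N-I\|\le\tfrac12,\qquad \|D\mathcal J(\mathcal R_N-\mathcal R)\|\le1,\qquad \|\mathcal R_N\|\le\|\mathcal R\|.$$
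The vector $\xi=\mathcal R_N(DG\,\mathcal R_N)^{-1}\zeta$ satisfies (12). ■

### C. The convergence theorem

**Theorem 2**: *Presume Assumptions 1–3. Fix $b$, a terminal pair as in Section III.C, and $\beta,\kappa>0$. There are $N_0$ and $C$ such that the following holds for every $N\ge N_0$, every guess $(u,\theta)\in U_N\times\mathbb T^r$ with $J_{T'}(u)\le b$, and every path in $K_0$ satisfying (10).*

*i) The solution of (11) exists for all $\tau\ge0$. Along it, $DG$ has rank $n$, $G=\gamma$, and*
$$\sup_{\tau\ge0}\big(\mathcal J+|\pi|\big)+\int_0^\infty|\nabla\mathcal J+DG^*\pi|^2\,d\tau\le C.\tag{18}$$

*ii) The pair $(z,\pi)$ has limit points as $\tau\to\infty$, and each satisfies*
$$G(z)=y,\qquad \nabla\mathcal J+DG^*\pi=0.\tag{19}$$
*If $\gamma\equiv y$, then $\mathcal J$ is nonincreasing.*

*iii) If $f,L,\Phi,\varphi$ are real analytic, then $(z,\pi)$ converges. For Forms 1 and 2, analyticity of $f$ and $L$ suffices.*

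*Proof.* The velocity $z'$ minimizes $D\mathcal J\,\xi+\frac12|\xi|^2$ subject to $DG\,\xi=\gamma'$. Wherever Lemma 4 applies, comparison with the vector it provides gives
$$\frac{d\mathcal J}{d\tau}+\tfrac12|z'|^2\le C_0(1+\mathcal J)\big(|\gamma'|+\tfrac12|\gamma'|^2\big)\le C_1(1+\mathcal J)e^{-\kappa\tau},\tag{20}$$
where $C_1=C_0(\beta+\beta^2/2)$. Since $C_1$ is independent of the cost level, we may define
$$b'=\Big(1+b+\max_{K\times\mathbb T^r}\varphi\Big)e^{C_1/\kappa}$$
and then choose $N_0$ from Lemma 4 for this level.

The set $\mathcal Z=\{z:\mathcal J\le b',\ x(T')\in K\}$ is compact and contains the guess. The derivative $DG$ is onto there, so (11) is defined near $\mathcal Z$. While the solution remains in $\mathcal Z$, (20) gives $\mathcal J\le b'-1$. Moreover, $G=\gamma\in K_0$ and (9) give $\operatorname{dist}(x(T'),K_0)\le\rho$. The solution thus stays in the interior of $\mathcal Z$ and exists for all $\tau$.

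Lemma 4 also gives $\|(DG\,DG^*)^{-1}\|\le C_0(1+b')$. Hence $\pi$ and $z'$ are bounded independently of $N$. Integrating (20) completes the proof of (18).

For ii), write $z'=V(z)+O(e^{-\kappa\tau})$, where $V$ is the projection of $-\nabla\mathcal J$ onto $\ker DG$. The function $V(z(\tau))$ is uniformly continuous and square integrable, so it tends to zero. Thus $z'\to0$, and (19) follows. The monotonicity for a constant path follows from the first inequality in (20).

For iii), the function $\Lambda(z,\pi)=\mathcal J+\pi^{\mathrm T}(G-y)$ is analytic, by analytic dependence of solutions of differential equations on parameters. The same fact gives the analyticity of $\Phi$ and $\varphi$ in both forms. Along the solution, $\nabla\Lambda=(-z',\gamma-y)$. Put
$$\mathcal E=\mathcal J+\kappa^{-1}(C_1b'+1)e^{-\kappa\tau}.$$
By (20), $\mathcal E'\le-\frac12|z'|^2-e^{-\kappa\tau}$. So $\mathcal E$ decreases strictly to a limit $c$.

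Since $\mathcal E-\Lambda=O(e^{-\kappa\tau})$, we have $\Lambda=c$ on the compact limit set of $(z,\pi)$. For large $\tau$, Lemma 3 gives
$$(\mathcal E-c)^{1-\mu}\le C\big(|z'|+e^{-\kappa\tau/2}\big).$$
Consequently $-\frac d{d\tau}(\mathcal E-c)^\mu\ge c'|z'|$ for some $c'>0$. The curve $z$ has finite length and converges. By (11), $\pi$ converges as well. ■

We call any limit point $(u,\theta,\pi)$ in Theorem 2 an *output* of the method.

**Remark 3**: For a straight path, $|\gamma'|=-\frac d{d\tau}|G-y|$. Thus (20) shows that
$$|G-y|+c\log(1+\mathcal J)$$
is nonincreasing for a small $c>0$ independent of $N$. This replaces the Lyapunov function (50) of [1], which requires a multiplier bound in advance.

## V. CONVERGENCE OF THE COSTATES

### A. The costate mapping

As in [1], we associate a costate with each output by
$$\dot\lambda=-L_x-f_x^{\mathrm T}\lambda,\qquad \lambda(T')=\varphi_x+\Phi_x^{\mathrm T}\pi.\tag{21}$$
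Integration by parts shows that the control component of (19) is
$$P_N\big(L_u+f_u^{\mathrm T}\lambda\big)=0.\tag{22}$$

Let $H=\lambda^0L+\lambda^{\mathrm T}f$. An *extremal* is a trajectory with multipliers $(\lambda^0,\lambda)\ne0$, $\lambda^0\ge0$, such that $\dot\lambda=-H_x$ and $u(t)$ minimizes $H$ for almost every $t$. It is *normal* if $\lambda^0>0$. Since $H$ is convex in $u$, the minimum condition is equivalent to $H_u=0$.

**Lemma 5**: *Presume Assumptions 1–3. Let $N_j\to\infty$, and let $u_j\in U_{N_j}$ have bounded costs. Suppose that $\lambda_j^0\ge0$, $\dot\lambda_j=-H_x^j$ and $P_{N_j}H_u^j=0$. Suppose also that $\lambda_j^0\to\lambda^0$ and that $\lambda_j(T')$ converges. Then, along a subsequence, $u_j$ converges weakly and $x_j,\lambda_j$ converge uniformly. The limit satisfies $\dot\lambda=-H_x$ and $H_u=0$. If $\lambda^0>0$, the controls converge in $L^2$.*

*Proof.* Pass to a subsequence with $u_j\rightharpoonup u$ and $x_j\to x$ uniformly. The functions $L_x^j$ are bounded in $L^1$, and the matrices $f_x^j$ are bounded in $L^2$. Hence $\lambda_j$ is bounded in $W^{1,1}$, and we may assume that it converges in $L^2$. Since $f_u$ depends only on $q$, (3) gives
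$$H_u^j=\lambda_j^0R(q_j)u_j+h_j,\tag{23}$$
where $h_j$ converges in $L^2$.

Suppose that $\lambda^0>0$. Since $H_u^j$ is bounded in $L^2$ and orthogonal to $U_{N_j}$,
$$\langle H_u^j,u_j-u\rangle=\langle H_u^j,P_{N_j}u-u\rangle\to0.$$
By (23) and weak convergence, the left side equals
$$\lambda_j^0\langle R(q_j)(u_j-u),u_j-u\rangle+o(1).$$
Thus $u_j\to u$ in $L^2$. The right sides of the adjoint equations now converge in $L^1$. This gives uniform convergence of $\lambda_j$ and the limiting adjoint equation.

Suppose instead that $\lambda^0=0$. Then $\lambda_j^0L_x^j\to0$ in $L^1$, while $(f_x^j)^{\mathrm T}\lambda_j$ is bounded in $L^2$. The Arzelà–Ascoli theorem gives uniform convergence of $\lambda_j$. The adjoint equation passes to the limit because $f_x$ is affine in $u$.

In both cases, (23) shows that $H_u^j\to H_u$ in $L^2$. Therefore $H_u=\lim P_{N_j}H_u^j=0$. ■

**Theorem 3**: *In the setting of Theorem 2, take any outputs with $N_j\to\infty$, obtained from any of the allowed guesses and paths. Along a subsequence,*
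$$u_j\to\hat u\ \text{ in }L^2,\qquad (x_j,\lambda_j)\to(\hat x,\hat\lambda)\ \text{ uniformly},\qquad (\theta_j,\pi_j)\to(\hat\theta,\hat\pi).$$
*The limit is a normal extremal on $[0,T']$, and $\Phi(\hat x(T'),\hat\theta)=y$. For Form 1, it is a normal extremal on $[0,T]$ with $|\hat x(T)-y|=O(\varepsilon)$. For Form 2, its continuation by the maneuver reaches $y$ exactly at time $T$.*

*Proof.* By (18), the costs and the multipliers $\pi_j$ are bounded. So are the terminal values in (21). Pass to a subsequence along which $\theta_j$, $\pi_j$ and $\lambda_j(T')$ converge. By (22), Lemma 5 applies with $\lambda_j^0=1$. The terminal constraint passes to the limit by continuity. ■

### B. Removal of the maneuver

We now return to Problem 1 itself. The first stage runs Form 2 from an arbitrary guess, as allowed by Theorem 2. The second stage restarts from its result, using Form 1 with smaller and smaller maneuvers.

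**Theorem 4**: *Presume Assumptions 1–3.*

*i) Every output of Form 2, continued by its maneuver, is a regular feasible control for Problem 1.*

*ii) Let $\bar u$ be any regular feasible control, and put $b=J(\bar u)+1$. Consider Form 1 with $\varepsilon_j\to0$ and $N_j\to\infty$, where $N_j$ is at least the threshold of Theorem 2 for $\varepsilon_j$. For large $j$, there are guesses satisfying $G=y$ whose controls tend to $\bar u$ in $L^2$. Let $(u_j,\theta_j,\pi_j)$ be outputs from such guesses, with $\gamma\equiv y$. Along a subsequence,*
$$u_j\rightharpoonup\hat u,\qquad x_j\to\hat x,\qquad \frac{(1,\lambda_j)}{1+|\lambda_j(T)|}\to(\hat\lambda^0,\hat\lambda),\tag{24}$$
*where the last two limits are uniform. The limit is an extremal with $\hat x(T)=y$ and $J(\hat u)\le J(\bar u)$.*

*iii) If $\hat u$ is regular, then along this subsequence $u_j\to\hat u$ in $L^2$, and the unscaled costates converge uniformly. If $\bar u$ is optimal, then $\hat u$ is optimal and again $u_j\to\hat u$ in $L^2$.*

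*Proof.* Let $E(u)=x(T)$ be the endpoint map of Problem 1. In Form 2, $G$ is the composition of $E$ with the smooth map that sends $z$ to the whole control on $[0,T]$. Since $G=y$ and $DG$ is onto at an output, that control is feasible and regular.

For ii), choose an $n$-dimensional subspace $W\subset L^2$ on which $DE(\bar u)$ is invertible, and fix any $\theta$. Near the origin of $W$, the maps
$$w\mapsto\Phi_{\varepsilon_j}\big(E(P_{N_j}(\bar u+w)),\theta\big)$$
converge in $C^1$ to $w\mapsto E(\bar u+w)$. By the inverse function theorem, they take the value $y$ at points $w_j\to0$. This gives the guesses.

Theorem 2 now yields $\limsup J(u_j)\le J(\bar u)$ and $|x_j(T)-y|=O(\varepsilon_j)$. Apply Lemma 5 to the normalized multipliers in (24). Their limit is nontrivial, because $\hat\lambda^0+|\hat\lambda(T)|=1$. Weak lower semicontinuity gives $J(\hat u)\le J(\bar u)$.

For iii), if $\hat\lambda^0=0$, then $H_u=0$ reads $DE(\hat u)^*\hat\lambda(T)=0$. This is impossible for a regular control. In that case $\hat\lambda^0>0$, and Lemma 5 and (24) give the first assertion.

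If $\bar u$ is optimal, the inequalities already proved force $J(u_j)\to J(\hat u)=J(\bar u)$. By (3) and the convergences in (24),
$$J(u_j)-J(\hat u)=\tfrac12\langle R(q_j)(u_j-\hat u),u_j-\hat u\rangle+o(1).$$
Strong convergence follows. ■

## VI. ILLUSTRATIVE EXAMPLES

The proofs of Theorems 2 and 3 use only Definition 1, with any number of angles. The rank condition in (9) requires at least $d-m$ of them. This number is attained in both examples, where $L=\frac12|u|^2$ and Assumptions 1–3 hold.

**Example 1**: Consider the unicycle driven by a force and a torque,
$$\dot q_1=V\cos q_3,\qquad \dot q_2=V\sin q_3,\qquad \dot q_3=\omega,\qquad \dot V=u_1,\qquad \dot\omega=u_2.$$
Here $k=1$, and the two control fields commute. If the vehicle starts at rest and $u=0$, no control variation moves it sideways to first order. The ordinary shooting Jacobian is therefore rank deficient at the zero guess, for every basis.

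Use one angle, and put $\chi=\frac12\varepsilon\sin\theta$. The maneuver turns by $\chi$, drives the signed distance $\varepsilon\cos\theta$, and turns by $\chi$ again:
$$S_\varepsilon=\big(q_1+\varepsilon\cos\theta\cos(q_3+\chi),\ \ q_2+\varepsilon\cos\theta\sin(q_3+\chi),\ \ q_3+2\chi\big).$$
The determinant of the matrix in (5) is
$$\tfrac12\varepsilon^2\cos^2\theta\cos\chi+\varepsilon\sin\theta\sin\chi ,$$
which is positive for all $q$, all $\theta$ and $0<\varepsilon\le1$. For small $\varepsilon$ and large $N$, Theorem 2 gives convergence to a KKT point from every guess of cost at most $b$, including the zero guess.

**Example 2**: Consider the chained form of the kinematic car,
$$\dot q_1=u_1,\qquad \dot q_2=u_2,\qquad \dot q_3=q_2u_1,\qquad \dot q_4=q_3u_1,$$
with the parking data $q(0)=0$ and $y=(0,0,0,1)$. Since $|q_4(T)|\le T^{3/2}\|u\|_{L^2}^3$, the Lyapunov function of [1] satisfies
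$$|q(T)-y|+c_1J\ge1+\tfrac12c_1\|u\|_{L^2}^2-T^{3/2}\|u\|_{L^2}^3.$$
It has an infeasible strict local minimum at $u=0$, for every $c_1>0$ and every linear parameterization.

Now use a transverse function of Morin–Samson type with two angles. Let $\Phi(q,\theta)$ be obtained by following $f_1=(1,0,q_2,q_3)$ for the time $\varepsilon(\sin\theta_1+4\sin\theta_2)$, starting from $q+(0,\varepsilon c_2,\varepsilon^2c_3,\varepsilon^3c_4)$, where
$$c_2=\cos\theta_1,\qquad c_3=\cos\theta_2-\tfrac14\sin2\theta_1,\qquad c_4=-\tfrac16\cos^3\theta_1-\sin2\theta_2-\sin\theta_1\cos\theta_2.$$
Direct differentiation gives
$$\det[\,\Phi_qF,\ \Phi_\theta\,]=\tfrac12\varepsilon^5\big(2-\sin2\theta_1\cos\theta_2+\sin\theta_1\sin\theta_2\big)\ge\tfrac12(2-\sqrt2)\,\varepsilon^5.$$
Thus $(\Phi,0)$ is a terminal pair for small $\varepsilon$. Starting from $u=0$ with a fine basis, the evolution converges to a trajectory ending within $O(\varepsilon)$ of the parking position. Theorem 3 gives subsequential convergence of its control, state and costate as the basis is refined.

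## VII. CONCLUSION

For bracket-generating kinematics and their dynamic extensions, under Assumptions 1–3, the rank and multiplier hypotheses of direct shooting can be secured by the choice of parameters. Finitely many angles suffice, and the evolution equation is unchanged. Convergence of controls and costates along subsequences then follows without being assumed.

The basis size depends on the maneuver, the homotopy path and the cost bound for the guess, and we have not estimated it. The limits are extremals and need not be minimizers, since every KKT point is an equilibrium of the evolution. They may be abnormal when the maneuver vanishes. Hard control bounds and underactuated mechanical systems are not covered.
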